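# Constant Bearing Pursuit on Contracting Spirals: A Sharp Limit on What a Cycle Can Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galloway and Dey gave a condition under which a constant bearing pursuer attached to a two-agent cycle holds its station stably. We determine how far longer cycles can relax this condition on contracting spirals. The agents have equal speed, move on the constant bearing manifold, and use arbitrary bearing angles on any weakly connected graph of outdegree one. We prove that if the pure shape of a contracting spiral is linearly stable, then its cycle winds exactly once around the center and at most five agents violate the condition. A regular pentagon attains this bound. It follows that $M\ge 6$ evenly spaced agents can be stabilized at pitch $\varphi$ by some such graph if and only if $\tan\varphi<\frac13\cot(\pi/M)$, whereas a single cycle through all of them requires $\tan\varphi<4\pi/M$.

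## I. Background

Constant bearing (CB) pursuit over a cycle produces rectilinear, circling and spiraling formations [2]. Galloway and Dey [1] attached branches to the cycle and showed that the same motions persist. For a three-agent collective they also found an inequality that decides whether the branch agent is stable. We call it the *branch condition*. On a contracting spiral it says that an agent's target must not be too far ahead of it.

An agent on the cycle receives feedback from the others, so it may be stable while violating the branch condition. One might therefore hope that a long cycle with well-chosen unequal bearings could stabilize formations far beyond the reach of branches. We show that on a contracting spiral the cycle can compensate for at most five violations, whatever its length, and that five is possible. For six or more evenly spaced agents, no pursuit graph of outdegree one improves on a mutual pursuit pair with branches.

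To our knowledge, earlier stability results for spiraling CB formations concern at most three agents or equal bearing angles [1]–[4]. The closest precedent is the classical bug problem, in which all bearings are zero and the regular $n$-gon is stable only for $n\ge7$ [5], [6]. Equal bearings permit a circulant factorization, as in [7], which we use for our example. Unequal spacings have been studied for circular motion under a different steering law [8], [9].

Our main tool is the argument principle, in the manner of Nyquist's criterion. The contour is chosen so that each agent's contribution to the phase can be estimated separately.

## II. Modeling Contracting Spirals

### A. Agents and Pursuit Graphs

Consider $M$ unit-speed agents at positions $z_j\in\mathbb C$. Agent $j$ pursues one other agent $j^+$, and the pursuit graph is weakly connected. It therefore consists of one cycle, of length $n\ge2$, with branches of any depth attached. On the CB pursuit manifold of [1], [2], the dynamics are

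$$\dot z_j=e^{-\mathrm i\alpha_j}\frac{z_{j^+}-z_j}{|z_{j^+}-z_j|}.\tag{1}$$

Fix a *pitch* $\varphi\in(0,\pi/2)$ and put

$$\sigma=\sin\varphi,\qquad \gamma=\cos\varphi,\qquad \lambda=-\sigma+\mathrm i\gamma,\qquad \mu=\sigma+\mathrm i\gamma .$$

A *contracting spiral* is a solution in which all agents have the same distance $r(t)$ from the origin and $\dot z_j=\lambda z_j/r$. Write $z_{j^+}=e^{2\mathrm i\beta_j}z_j$ with $0<\beta_j<\pi$. Then (1) holds exactly when $\alpha_j=\beta_j-\varphi$ modulo $2\pi$. These are the pure shape equilibria of [1, Sec. III-B] with $\tau_k=-\varphi$. Clockwise spirals are their mirror images.

The sum of the $\beta_j$ over the cycle is $k\pi$ for an integer $k\geq1$, the *winding number* of the cycle.

The *pure shape* is the configuration modulo translation, rotation and scaling. We call a spiral *stable* if all eigenvalues of the linearized pure shape dynamics, in the rescaled time $\int dt/r$, have negative real part.

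### B. Linearized Dynamics

Define

$$a_j=\gamma\cot\beta_j-\sigma,\qquad b_j=a_j-2\sigma,$$
$$P_j(s)=2s^2+b_js+1,\qquad L_j(s)=1+a_js,\qquad D(s)=s^2-2\sigma s+1 .$$

Note that $P_j-L_j=2s(s-\sigma)$, and that $D$ has the roots $\mu,\bar\mu$.

**Proposition 2.1.** *There is a real polynomial $R$ of degree $2n-4$, with positive leading coefficient, such that*

$$\chi:=\prod_{\rm cycle}P_j-\prod_{\rm cycle}L_j=s(s-\sigma)D(s)R(s).\tag{2}$$

*The spiral is stable if and only if $R$ is Hurwitz and $b_j>0$ for every branch agent.*

*Proof.* Replace $z_j$ by $z_j(1+\xi_j)$, and let $\phi_j$ be the resulting change of heading. To first order, in rescaled time,

$$\xi_j'=-\lambda\xi_j+\mathrm i\lambda\phi_j,\qquad 2\phi_j=\operatorname{Im}(\xi_j+\xi_{j^+})-\cot\beta_j\operatorname{Re}(\xi_{j^+}-\xi_j).$$

The first equation has characteristic polynomial $D$. Its transfer functions from $\phi_j$ to $\operatorname{Re}\xi_j$ and $\operatorname{Im}\xi_j$ are $-\gamma s/D$ and $(1-\sigma s)/D$. The second equation, multiplied by $D$, thus becomes $P_j\phi_j-L_j\phi_{j^+}=0$. Taking the determinant, the full characteristic polynomial is $2^{-M}\chi\prod_{\rm branch}P_j$.

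Rotation, scaling and translation span an invariant subspace with eigenvalues $0,\sigma,\mu,\bar\mu$. The pure shape linearization is the quotient by this subspace. Applying this to the cycle alone gives (2). Finally, $P_j$ is Hurwitz exactly when $b_j>0$. ∎

**Definition 2.2.** An agent, on the cycle or not, satisfies the *branch condition* if $b_j>0$, that is, if

$$\cot\beta_j>3\tan\varphi .\tag{3}$$

This is the condition $2\cos\theta_j+\cos\alpha_j<0$ of [1, Sec. IV]. Indeed, $\theta_j=\pi-\alpha_j-2\varphi$, so $2\cos\theta_j+\cos\alpha_j=-b_j\sin\beta_j$.

## III. Stable Cycles with Arbitrary Bearing Angles

### A. The Phase of the Cycle

In Subsections A and B we assume that $n\ge3$ and that $R$ is Hurwitz. Indices run over the cycle. Put $H_j=P_j/L_j$ and $H=\prod H_j$, and write $s=x+\mathrm iy$.

The Hurwitz property is open. We may therefore increase $\varphi$ slightly, which makes every violation of (3) strict, and then perturb the $\beta_j$ with their sum fixed. This preserves $k$ and loses no violation. So we assume that:

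- $\sigma\ne1/\sqrt2$ and the $a_j$ are distinct;
- the zeros of the $P_j$ and $L_j$ are simple and avoid the lines $x=0$, $x=\sigma$ and the point $1/\sqrt2$.

Since $\chi$ does not depend on the order of the agents, we number them so that $a_1<\dots<a_n$.

By (2), $\prod P_j$ and $\prod L_j$ have no common zero with $x\ge0$. The only solutions of $H=1$ with $x\ge0$ are $0,\sigma,\mu,\bar\mu$, and they are simple.

Let $p_1<\dots<p_g$ be the poles of $H$ in $(0,\sigma)$. Thus $p_j=-1/a_j$, and $j\le g$ exactly when $\beta_j>\pi-\varphi$. Put $p_0=0$ and $p_{g+1}=\sigma$. Since $\chi<0$ on $(0,\sigma)$,

$$H>1\text{ on }(p_j,p_{j+1})\text{ for odd }j,\qquad H<1\text{ on }(p_j,p_{j+1})\text{ for even }j.\tag{4}$$

In particular, $H'(\sigma)>0$ if $g$ is even.

On the set $\{x\ge0,\ y\ge0,\ |s|\ge1/\sqrt2\}$, away from zeros and poles of $H$, define

$$d_j=\arg(b_j+2s+1/s)+\arg(a_j+1/\bar s),\qquad \Phi=\sum_j d_j .$$

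Both numbers lie in the closed upper half-plane, and we take their arguments in $[0,\pi]$. Then $\Lambda=\ln|H|+\mathrm i\Phi$ is a branch of $\log H$, holomorphic in the interior of this set. At $s=\mu$ both arguments equal $\beta_j$, so

$$\Lambda(\mu)=2\pi\mathrm ik .$$

Call the quarter circle $|s|=1/\sqrt2$ *the arc*. On the arc and on the positive real axis, $2s+1/s$ is real. There we write

$$a_j+1/\bar s=u_j+\mathrm iY,\qquad E=2(\sigma-x),\qquad\text{so that}\qquad H_j=\frac{u_j-E}{u_j-\mathrm iY}.$$

The indices with $u_j<E$ form an initial segment $1,\dots,N$, where $N=N(s)$. On the real axis these are the indices with $P_j(x)<0$. For real $x\ge1/\sqrt2$ up to $\sigma$ we have

$$\Phi(x)=\pi\big(N+\#\{1\le j\le g:p_j<x\}\big),\qquad \Phi(\sigma)=2\pi g.\tag{5}$$

### B. Estimates along the Contour

We treat in turn the line $x=\sigma$, the real axis, the arc and the imaginary axis.

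**Lemma 3.1.** *On the line $x=\sigma$ we have $|H|<1$ for $0<y<\gamma$ and $|H|>1$ for $y>\gamma$. Moreover, $g\in\{2k-2,2k-1\}$.*

*Proof.* On this line $|P_j|^2-|L_j|^2=4y^2(y^2-\gamma^2)$, which proves the first claim.

Also $\chi=\mathrm iy(\gamma^2-y^2)\,sR(s)$ on the line. As $y$ runs from $0$ to $\infty$, the continuous argument $\Theta$ of $sR(s)$ runs from $0$ to $(2n-3)\pi/2$. The function $\ell=\sum_j[\arg s-\arg(a_j+1/\bar s)]$ is a continuous argument of $\prod L_j$, with $\ell(0+)=-\pi g$.

For $y>\gamma$, the number $\chi/\prod P_j=1-1/H$ has positive real part. Its argument $\Theta+3\pi/2-\ell-\Phi$ tends to $0$ at infinity, because $\ell+\Phi\to n\pi$. This argument therefore lies in $(-\pi/2,\pi/2)$.

For $0<y<\gamma$, the number $-\chi/\prod L_j=1-H$ has positive real part and argument $\Theta+3\pi/2-\ell-2\pi k$. The two expressions agree at $y=\gamma$, so the second also lies in $(-\pi/2,\pi/2)$. Letting $y\to0$ gives $|3/2+g-2k|\le1/2$. ∎

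**Lemma 3.2.** *Let $k\ge2$.*

*(a) $b_j<-2\sqrt2$ for $j\le2k-1$.*

*(b) If $k=2$, then $N=3$ on $[p_1,p_2]$.*

*(c) If $k\ge3$, then $a_1>-4/3$.*

*Proof.* By (4), no $P_j$ vanishes on $[p_{2k-3},p_{2k-2}]$, and $N$ is odd there. At the right endpoint $P_{2k-2}=2x(x-\sigma)<0$. Hence $N\ge2k-1$ on this interval. Since $P_j(x)<0$ implies $b_j<-2x-1/x\le-2\sqrt2$, part (a) follows.

Put $\epsilon=\pi/2-\varphi$. If $1\le j\le g$ and $P_l(p_j)<0$, then

$$\gamma\cot\beta_l<3\sigma-2p_j-1/p_j<\sigma-p_j=\gamma\tan(\beta_j+\varphi)=\gamma\cot(\pi+\epsilon-\beta_j),$$

and therefore

$$\beta_j+\beta_l>\pi+\epsilon.\tag{6}$$

If $k=2$ and $N\ge4$ on $[p_1,p_2]$, then (6) gives $\beta_1+\beta_3>\pi$ and $\beta_2+\beta_4>\pi$. This is impossible, which proves (b).

If $k\ge3$, apply (6) to the pair $2k-2,\,2k-1$, and use $\beta_j>\pi/2+\epsilon$ for $2\le j\le 2k-3$. Summation gives $\pi/2<\beta_1<\pi-3\epsilon$. Thus $|a_1|<1+\sin\epsilon\cot3\epsilon<4/3$. ∎

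**Lemma 3.3.** *Let $k\le2$.*

*(a) At a point of the arc with $x\le\sigma$, $y>0$ and $\Phi=4\pi$, we have $|H|<1$.*

*(b) If $k=2$, then $p_2>3/4$. If in addition $p_1<1/\sqrt2$, then $\Phi<4\pi$ on the arc for small $y>0$.*

*Proof.* We first derive two inequalities. Let $S_1,S_2,S_3$ be the elementary symmetric functions of $u_1,u_2,u_3$. Put $w=2(\operatorname{Re}(1/s)-\sigma)$, so that $\arg(u_j-w/2+\mathrm i\gamma)=\beta_j$.

If $\beta_1+\beta_2+\beta_3\ge\pi$, then $\operatorname{Im}\prod_{j\le3}(u_j-w/2+\mathrm i\gamma)\le0$, because $k\le2$. Expanding gives

$$S_2+K\le w(S_1-E),\qquad K:=\tfrac34w^2-\gamma^2-wE.\tag{7}$$

Substitution shows that

$$K+Y^2=D(w)>0\ \text{ on the arc},\qquad K=\frac{D(x)(3-4\sigma x)}{x^2}\ \text{ on the real axis}.\tag{8}$$

On the arc with $x<\sigma$ and $y>0$, put $\vartheta_j=\arg(u_j+\mathrm iY)$, $\eta=\arg(E+\mathrm iY)$ and $c=\cot\eta>0$. Then

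$$\Phi=\pi N+\sum_j\vartheta_j,\qquad |H_j|=\frac{|\sin(\vartheta_j-\eta)|}{\sin\eta}.$$

Concavity of $\ln\sin$ gives $\sin(\eta+v)/\sin\eta\le e^{cv}$ for $-\eta<v<\pi$, strictly unless $v=0$. Hence

$$|H_j|<e^{c(\pi-\vartheta_j)}\quad(j\le N),\qquad |H_j|<e^{-c\vartheta_j}\quad(j>N).\tag{9}$$

With $\psi=\pi-\vartheta_1-\vartheta_2-\vartheta_3$ and $\rho=\prod_{j\le3}|u_j+\mathrm iY|$, we have

$$\rho\cos\psi=Y^2S_1-S_3,\qquad \rho\sin\psi=Y(S_2-Y^2).$$

Consequently

$$\prod_{j\le3}(E-u_j)=(E^2+Y^2)(E-S_1)+\rho\,\frac{\sin(\eta+\psi)}{\sin\eta}.$$

Combining this with (9) for $j>3$, we obtain

$$N=3,\quad \psi\ge0,\quad S_1>E\qquad\Longrightarrow\qquad\ln|H|<c(4\pi-\Phi).\tag{10}$$

(a) Lemma 3.1 covers $x=\sigma$, so let $x<\sigma$. Since $\Phi=4\pi$, we have $N\le3$. If $N\le2$, then (9) gives $\ln|H|<c(2\pi N-4\pi)\le0$. We may therefore take $N=3$, in which case $0\le\psi<\pi$.

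If $\eta>\pi/6$, the three positive numbers $\vartheta_j-\eta$ ($j\le3$) have sum less than $\pi/2$. The product of their sines is then less than $1/8<\sin^3\eta$, so $|H|<1$.

If $\eta\le\pi/6$, then $(1-x)^2>3y^2=3/2-3x^2$, which forces $x>2/3$. Thus $w=4x-2\sigma>2/3>E$. There are two possibilities.

- If $\beta_1+\beta_2+\beta_3<\pi$, then $S_1=\gamma\sum_{j\le3}\cot\beta_j+3w/2>E$.
- Otherwise (7) applies. Since $\sin\psi\ge0$ gives $S_2\ge Y^2$, (7) and (8) again yield $S_1>E$.

In both cases (10) gives $|H|<1$.

(b) Here (7) applies, since $\beta_1,\beta_2>\pi/2$. On $(p_1,p_2)$, Lemma 3.2(b) gives $u_1<0<u_2<u_3<E$, and $0<H_j<1$ for $j>3$. So $H_1H_2H_3>1$, which is equivalent to $S_2>E(S_1-E)$. With (7) this yields

$$K<(w-E)(S_1-E),\qquad\text{where } w-E=2D(x)/x>0.\tag{11}$$

At $x=p_2$ we have $S_1=u_1+u_3<E$. Taking the limit in (11) gives $K(p_2)<0$, so $p_2>3/(4\sigma)>3/4$ by (8).

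Now let $p_1<1/\sqrt2$. At $x=1/\sqrt2$ we have $K>0$, so $S_1>E$ by (11), and then $S_2>0$. At nearby points of the arc, $\psi$ is close to $0$ and $\sin\psi>0$, so (10) applies. Since $|H|>1$ at these points, $\Phi<4\pi$. ∎

**Lemma 3.4.** *Suppose that $k\ge2$, or that $k=1$ and at least six of the $b_j$ are negative. Put $m=2$ if $k\le2$, and $m=k+1$ otherwise. Then $\Phi(\mathrm i\omega)>2\pi m$ at $\omega=1/\sqrt2$ and at every larger $\omega$ with $|H(\mathrm i\omega)|\le1$.*

*Proof.* With $h=2\omega-1/\omega$, and dropping the index on $a,b,d,\beta$,

$$d=\arg(b+\mathrm ih)+\arg(a+\mathrm i/\omega),\qquad |H_j|^2=\frac{b^2+h^2}{a^2+\omega^{-2}}=1+\frac{4(\omega^2-\gamma^2-\sigma a)}{a^2+\omega^{-2}}.\tag{12}$$

For $\omega\ge1$ we have $h\ge1/\omega$, so $|H_j|^{-1}\le1+2\sigma/|b+\mathrm ih|\le1+2\sigma d/h$. Hence, if $\omega\geq1$ and $|H|\le1$, every set $J$ of indices satisfies

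$$\sum_{j\notin J}d_j\ \ge\ \frac h{2\sigma}\sum_{j\in J}\ln|H_j|.\tag{13}$$

*Case $k=1$, $\omega\le3/(2\gamma)$.* Recall that $\beta=\arg(a+\mu)$. If $b>0$, then $d>\beta$: the second term of $d$ exceeds $\beta$ when $\omega\le1$, and the first does when $\omega\ge1$.

If $b<0$, we claim that $d>\beta+\pi/2$. For $-\sigma\le a<2\sigma$, the first term of $d$ exceeds $\pi/2$, and the second is at least $\beta$ because $a\omega\le(a+\sigma)/\gamma$. For $a<-\sigma$,

$$d-\pi>\arctan(|a|\omega)+\arctan\frac{|b|}{2\omega}.$$

Either the right side is at least $\pi/2$, or its tangent is at least

$$\frac{\sqrt{2ab}}{1-ab/2}>\frac{|a|}{\gamma}>\tan(\beta-\pi/2).$$

Here we used $0<1-ab/2<1-3\sigma^2/2<\gamma$. The claim follows, and summing gives $\Phi>\pi+6\cdot\pi/2=4\pi$.

*Case $k=1$, $\omega>3/(2\gamma)$.* Now $\omega>3/2$ and $\omega>3\sigma$, so $h>14\omega/9$ and $h/(2\sigma)>7/3$. Let $J$ consist of six indices with $b<0$. Each has $d>\pi/2$ and, by (12), $|H_j|>1$. At most one has $\beta>\pi/2$, so at least five have $|a|\le2\sigma$. For these,

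$$|H_j|^2>\frac{(14/9)^2}{4/9+16/81}>3.$$

By (13), $\Phi>3\pi+\frac73\cdot\frac52\ln3>4\pi$.

*Case $k\ge2$.* For $j\le2k-1$, Lemma 3.2(a) gives $a,b<0$ and $ab>2\sqrt2(2\sqrt2-2)>2$. Since

$$(b+\mathrm ih)(a+\mathrm i/\omega)=ab-2+\omega^{-2}-2\mathrm i\omega(|a|+\sigma\omega^{-2}),\tag{14}$$

these indices have $d>3\pi/2$. This settles $k=2$. For $k\ge3$ it suffices to find a further $\pi/2$ of phase, because $(2k-1)\frac{3\pi}2+\frac\pi2\ge2\pi(k+1)$.

When $k\geq3$, the indices $j\le4$ have $1/\sigma<|a|<4/3$, and hence $ab-2>|a|$. By (14), $\tan(d-3\pi/2)>1/(2\omega)$. If $\omega\le6/5$, these four indices supply an excess of at least $4\arctan(5/12)>\pi/2$.

If $\omega>6/5$, then $h>3/2$. Moreover (12) gives $|H_j|>1$ for $j\le2k-1$ and $|H_j|^2>3$ for $j\le4$. By (13), the indices beyond $2k-1$ supply at least $\frac32\ln3>\pi/2$. ∎

### C. The Five-Agent Bound

These estimates combine to give the main theorem.

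**Theorem 3.5.** *Consider a stable contracting spiral of (1), of any pitch $\varphi\in(0,\pi/2)$, on any weakly connected pursuit graph of outdegree one. Then:*

*(a) the cycle has winding number $k=1$;*

*(b) at most five agents violate the branch condition (3).*

*Proof.* By Proposition 2.1, all violators lie on the cycle and $R$ is Hurwitz. Both claims are clear for $n=2$. Suppose that $n\ge3$ and that one of them fails, so that Lemma 3.4 applies.

Take $T$ so large that $|H|>1$ for $y\geq T$. From the region

$$\{0<x<\sigma,\quad 0<y<T,\quad |s|>1/\sqrt2\}$$

remove small discs about $\mu$, about $\sigma$, and about the zeros and poles of $H$ on its boundary. Let $\Gamma$ be the positively oriented boundary of what remains. Apart from small clockwise detours, $\Gamma$ runs up the line $x=\sigma$, across the top, down the imaginary axis and along the arc. If $\sigma>1/\sqrt2$, it then follows the real axis to $\sigma$.

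Since $H\ne1$ on and inside $\Gamma$, the curve $\Lambda(\Gamma)$ has winding number zero about $2\pi\mathrm im$. We show that this number is positive. Call the horizontal rays from $2\pi\mathrm im$ the *left ray* ($|H|<1$) and the *right ray* ($|H|>1$). Let $\mu^-$ and $\mu^+$ be the lower and upper ends of the detour at $\mu$.

By Lemmas 3.1 and 3.4, the image of the part of $\Gamma$ from $\mu^+$ to $\mathrm i/\sqrt2$ avoids the left ray and ends with $\Phi>2\pi m$.

*Case $k=1$.* That part starts with $\Phi$ near $2\pi$. The rest of the curve avoids the right ray. On the arc this is Lemma 3.3(a), and near zeros and on the line below $\mu$ we have $|H|<1$. On the real axis, $g\le1$, so $H>1$ can hold only on $(p_1,\sigma)$, where $\Phi=2\pi$. On the detours at $p_1$, $\sigma$ and $\mu$ we have $\Phi<3\pi$. The winding number is therefore one.

*Case $k=2$.* Follow the continuous argument $A$ of $\Lambda-4\pi\mathrm i$, starting with $A(\mu^+)\in(-\pi/2,\pi/2)$. At $\mathrm i/\sqrt2$ it lies in $(0,\pi)$.

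If $p_1>1/\sqrt2$, let $s_0$ be the start of the detour at $p_1$, where $\Phi=3\pi$. Otherwise let $s_0$ be a point of the arc near $1/\sqrt2$. In both cases $|H(s_0)|>1$ and, using Lemma 3.3(b), $\Phi(s_0)<4\pi$. By Lemma 3.3(a) and (4), the curve avoids the right ray between $\mathrm i/\sqrt2$ and $s_0$. So $A(s_0)\in(3\pi/2,2\pi)$.

From $s_0$ to the end $s_1$ of the detour at $p_2$ we have $|H|>1$. Also $\Phi(s_1)=5\pi$ by (5). Hence $A(s_1)\in(2\pi,5\pi/2)$.

From $s_1$ to $\mu^-$ the curve again avoids the right ray. By (4) and Lemma 3.1, only the following pieces need checking.

- If $g=3$, then $\Phi=6\pi$ on $(p_3,\sigma]$, and $\Phi>4\pi$ on the two adjoining detours.
- If $g=2$, then $H'(\sigma)>0$, so $H-1$ is not a positive real number on the detour at $\sigma$.

As $|H(\mu^-)|<1$, we get $A(\mu^-)>5\pi/2$. The detour at the simple zero $\mu$ of $\Lambda-4\pi\mathrm i$ changes $A$ by $-\pi+o(1)$ as its radius tends to zero. The total change of $A$ is thus positive.

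*Case $k\ge3$.* Move the point $2\pi\mathrm im$ and its left ray down by a small generic amount. This does not change the winding number, which equals the net number of downward crossings of the shifted ray.

There are no crossings between $\mu^+$ and $\mathrm i/\sqrt2$, on the real segments, or on the detours at poles and at $\mu$. On detours at zeros, $\Phi$ decreases. It also decreases along the arc, because Lemma 3.2(c) gives

$$\frac{d}{dx}\cot\vartheta_j=\frac{1+a_jx}{2y^3}>0 .$$

Next, $g\ge2k-2\ge m$, and $g=m$ only when $g=4$, in which case $H'(\sigma)>0$. So $\Phi\ge2\pi m$ on the detour at $\sigma$. From there to $\mu^-$ we have $|H|<1$, and $\Phi$ ends near $2\pi(m-1)$. This contributes one net downward crossing, so the winding number is at least one.

Each case gives a contradiction. ∎

## IV. Stability Analysis for Prescribed Formations

We first show that the number five cannot be lowered. For a cycle with $n\geq3$ and all $\beta_j=\beta=\pi/n$,

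$$\chi=\prod_{\zeta^n=1}Q_\zeta,\qquad Q_\zeta(s)=2s^2+(b-\zeta a)s+1-\zeta .\tag{15}$$

The factor $Q_1$ has roots $0,\sigma$. The factors with $\zeta=e^{\pm2\mathrm i\beta}$ have the roots $\mu$ and $\bar\mu$ respectively, and their other roots have real part $-a\sin^2\beta$. All remaining factors divide $R$.

**Proposition 4.1.** *Five agents in cyclic pursuit with common bearing $\alpha=10^\circ$ have a stable contracting spiral on which every agent strictly violates the branch condition.*

*Proof.* Take the regular pentagon, so that $\beta=36^\circ$ and $\varphi=26^\circ$. Then $a=0.7987\ldots>0$ and $b=-0.0780\ldots<0$. It remains to check $\zeta=e^{\pm4\pi\mathrm i/5}$.

By the Routh–Hurwitz criterion, a complex quadratic $s^2+ps+q$ is Hurwitz exactly when $\operatorname{Re}p>0$ and $\operatorname{Re}p\cdot\operatorname{Re}(p\bar q)>(\operatorname{Im}q)^2$. With $C=\cos36^\circ$, these conditions become

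$$b+aC>0,\qquad (b+aC)(a+b)>2(1-C).$$

They hold because $b+aC>0.56$, $a+b>0.72$ and $2(1-C)<0.39$. ∎

Now fix a pitch $\varphi$ and a formation of $M$ distinct points on a circle. Each pursuit graph determines the bearing angles that produce this spiral. Call the formation *stabilizable* if some weakly connected graph of outdegree one makes the spiral stable. Call the angular gap between two consecutive agents *wide* if it is at least $2\operatorname{arccot}(3\tan\varphi)$.

**Proposition 4.2.**

*(a) A formation with at most two wide gaps is stabilizable. A formation with six or more is not.*

*(b) For $M\ge6$, the evenly spaced formation is stabilizable if and only if*

$$\tan\varphi<\tfrac13\cot(\pi/M).$$

*(c) For $M\ge4$, a single cycle through all agents stabilizes the evenly spaced formation only if $\tan\varphi<4\pi/M$.*

*Proof.* (a) An agent with a wide gap ahead of it violates (3), whichever target it chooses. Theorem 3.5 therefore excludes six wide gaps.

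If there are at most two, choose two agents that include those with a wide gap ahead, and put them in mutual pursuit. Let every other agent pursue the next one counterclockwise. Then $R$ is constant and all branch agents satisfy (3), so the spiral is stable.

(b) Either all gaps are wide or none is, so (a) applies.

(c) Theorem 3.5(a) forces all $\beta_j=\beta=\pi/M$. In (15), the roots of $Q_\zeta$ for $\zeta=e^{4\mathrm i\beta}$ have a sum with real part $\sigma-a\sin^22\beta$. Stability thus requires $\sigma<\gamma\cot\beta\sin^22\beta<4\gamma\beta$. ∎

**Remark 4.3.** Both counts in (a) are sharp. The pentagon of Proposition 4.1 has five wide gaps. An equilateral triangle with $\varphi\ge\pi/6$ has three and is not stabilizable: all three agents would have to lie on a cycle of winding number one, and then $a\le0$ in (15).

**Remark 4.4.** By (b), stabilizing six or more evenly spaced agents at pitch $\varphi$ takes more than $3\pi\tan\varphi$ of them, whatever the graph. Parts (b) and (c) also quantify a benefit of the branches introduced in [1]. As $M$ grows, a single cycle can hold the evenly spaced formation only on nearly circular contracting spirals, while a pair with branches can hold it on nearly radial ones.

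## V. Future Work

For formations with three, four or five wide gaps, stabilizability depends on the sizes of the gaps, and we have no closed-form criterion. Our results also concern only linear stability of contracting spirals on the CB manifold. Expanding spirals, and the effect of starting off that manifold, require separate analysis.
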